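# Online Optimization on Arbitrary Convex Domains: Minimax Dynamic Regret of Strongly Convex and Smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Shahrampour [1] proved that, for strongly convex and smooth losses on $\mathbb R^n$, one preconditioned gradient step per round gives dynamic regret $O(C^*_{2,T})$, where $C^*_{2,T}$ is the squared path-length of the minimizers. When constraints can be active, the known bounds guarantee only order $\sqrt{TC^*_{2,T}}$ in the worst case. We extend their theorem to every closed convex domain and prove a matching lower bound on each domain. Our algorithm queries one gradient per round and does not know the path-length.

On polytopes and Euclidean balls, the optimal regret is $\Theta(T^{1/3}(C^*_{2,T})^{2/3})$. If the minimizer moves by at most $\delta$ per round on these domains, we improve the known bound $O(1+T\delta)$ to $O(1+T\delta^2)$. On $\ell_q$ balls, the optimal rate has a phase transition at $q=4/3$. Finally, querying the gradient at the action suffices on smooth domains, but does not suffice for deterministic learners on a square.

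## 1 Introduction

Consider a learner who must commit to a point $x_t$ of a closed convex set $\mathcal X\subseteq\mathbb R^n$ before seeing the loss $f_t$, for $t=1,\dots,T$. With $x_t^*=\operatorname{argmin}_{x\in\mathcal X}f_t(x)$, its *dynamic regret* is

$$\mathbf{Reg}^d_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Following [1], we measure the motion of the minimizers by the path-length of order $p$. We also use the corresponding average step:

$$C^*_{p,T}=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^p,\qquad \delta_p=(C^*_{p,T}/T)^{1/p},\qquad \delta_\infty=\max_t\|x_t^*-x_{t-1}^*\|.$$

The main theorem of [1] states that online preconditioned gradient descent (OPGD) has regret $O(C^*_{2,T})$ for strongly convex and smooth losses on $\mathbb R^n$. Its proof uses $\nabla f_t(x_t^*)=0$. The constrained version in [1] adds a multiple of $\sum_t\|\nabla f_t(x_t^*)\|$. The sharper bound of Zhang et al. [2] adds $\sqrt{S_TC^*_{2,T}}$, where

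$$S_T=\sum_{t=1}^T\|\nabla f_t(x_t^*)\|^2.$$

When constraints are active, $S_T$ can be of order $T$.

The extra term reflects a real weakness of these algorithms. On $[0,1]$, let the losses alternate between $\frac12(x-\delta)^2$ and $x+\frac12x^2$. Gradient descent with a fixed step size leaves the origin after each loss of the first kind, and then pays order $\delta$. Its regret is of order $T\delta$, although $C^*_{2,T}\le T\delta^2$. A learner who stays at the origin pays only $O(T\delta^2)$. This suggests moving the action onto nearby parts of the boundary, even when the last minimizer was not there.

We develop this idea as follows.

- We introduce rounded OPGD (ROPGD) and bound its regret on any closed convex set by $T\omega_p(\delta_p)$, where $\omega_p$ is a geometric modulus of the set. This contains the $O(C^*_{2,T})$ theorem of [1], under a weaker condition on the preconditioners (Section 3.2).
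- We prove a matching lower bound for every domain and every $p\in[2,\infty)$. It holds even for randomized learners that observe the entire loss (Section 3.3).
- We give explicit rounding rules and sharp rates for polytopes, smooth bodies and $\ell_q$ balls (Section 4).
- We show that the location of the single gradient query can change the optimal rate (Section 5).

The Appendix contains the proofs not given in the text.

## 2 Related Literature

Table 1 lists the closest results. Its last column evaluates each bound when all steps have length $\delta\le1$ and, under constraints, the gradients at the minimizers have constant size.

**Table 1.** Dynamic regret for strongly convex and smooth losses. Constants and initial-error terms are omitted.

| Reference | Domain | Queries | Regret bound | Steps $\delta$ |
|---|---|---|---|---|
| [3] | convex | one | $C^*_{1,T}$ | $T\delta$ |
| [2] | convex | multiple | $\min\{C^*_{1,T},\,C^*_{2,T}+\sqrt{S_TC^*_{2,T}}\}$ | $T\delta$ |
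| [1] | $\mathbb R^n$ | one | $C^*_{2,T}$ | $T\delta^2$ |
| [1] | bounded convex | one | $C^*_{2,T}+\sum_t\lVert\nabla f_t(x_t^*)\rVert$ | $T$ |
| **This work** | closed convex | one | $T\omega_p(\delta_p)$ | $T\omega_p(\delta)$ |
| **This work** | polytope or Euclidean ball | one | $\min_{1\le p\le\infty}T\delta_p^{2p/(p+1)}$ | $T\delta^2$ |

Mokhtari et al. [3] obtained the path-length bound for projected gradient descent. Zhang et al. [2] introduced the squared path-length and proved an $\Omega(C^*_{2,T})$ lower bound. Their entry in Table 1 results from optimizing a free parameter in their upper bound. Zhao et al. [4] obtained $O(C^*_{2,T}+S_T)$ with one query, assuming that all nonzero steps have comparable lengths. Zhao and Zhang [5] added a bound in terms of function variation, a quantity of order $T$ in the example above. To reach $O(C^*_{2,T})$, each of [1, 2, 4, 5] needs small gradients at the minimizers.

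Against arbitrary comparators with path-length $P_T$, strongly convex losses admit regret $\tilde O(1+T^{1/3}P_T^{2/3})$ [6, 7]. This resembles our rate, but it involves the unsquared path-length. For steps of length $\delta$ it gives $T\delta^{2/3}$, whereas $T^{1/3}(C^*_{2,T})^{2/3}$ gives $T\delta^{4/3}$.

**Related techniques.** Treating nearly active constraints as active is classical in offline optimization [8, 9]. Huang et al. [10] showed that the shape of the domain affects static regret. Our lower bound uses independently drawn minimizers, as does that of [2], and the use of minimax duality to compare adversarial and stochastic play follows [11]. Our tuning combines the cost balancing of competitive analysis [12] with tuning by observed losses [13]. The contraction in Lemma 9 is a preconditioned form of a lemma in [2].

## 3 Main Results

### 3.1 Preliminaries

Let $D\in(0,\infty]$ be the diameter of $\mathcal X$. For positive definite $A$, let $\Pi^A_{\mathcal X}$ be the projection in the norm $\|x\|_A=\sqrt{x^\top Ax}$.

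**Definition 1.** A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$, where $0<\mu\le L$, if

$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^\top(x-y)\le\tfrac L2\|x-y\|^2\qquad(x,y\in\mathcal X).$$

It is *admissible* if, in addition, its gradient at its minimizer over $\mathcal X$ has norm at most $G$.

Let $\mathcal N$ be the set of pairs $(z,\nu)$ such that $z\in\mathcal X$, $\|\nu\|\le G$, and $\nu$ is an outer normal at $z$. The last condition means that $\nu^\top(x-z)\le0$ for all $x\in\mathcal X$. For $(z,\nu)\in\mathcal N$, put

$$h_{z,\nu}(x)=\nu^\top(z-x)+\tfrac L2\|x-z\|^2.$$

This is an admissible loss with minimizer $z$ and minimum value zero. Conversely, an admissible $f$ with minimizer $z$ satisfies

$$f(x)-f(z)\le h_{z,-\nabla f(z)}(x).\tag{1}$$

**Definition 2.** For a finitely supported distribution $\pi$ on $\mathcal N$, let $\operatorname{val}(\pi)=\min_{x\in\mathcal X}\mathbb E_\pi h_{z,\nu}(x)$. For $p\in[2,\infty)$, the *modulus* of $\mathcal X$ is

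$$\omega_p(\delta)=\sup\big\{\operatorname{val}(\pi):\ \mathbb E_\pi\|z-y\|^p\le\delta^p\text{ for some }y\in\mathcal X\big\}.$$

The function $\omega_p$ depends only on $\mathcal X$, $G$, $L$ and $p$. For $\delta\le D$, it lies between $L\delta^2/8$ and $G\delta+L\delta^2/2$ (Lemma 11).

### 3.2 Dynamic Regret Bound for Rounded OPGD (ROPGD)

A *rounding rule* is a family of maps $\Phi_w:\mathcal X\to\mathcal X$, indexed by a budget $w\ge0$, such that

$$\tfrac L2\|\Phi_w(y)-y\|^2\le w.$$

Algorithm 1 maintains an OPGD iterate and sometimes rounds it before playing. It computes a lower estimate $b_t$ of the regret in each round. These estimates determine both when to round and how far.

> **Algorithm 1: Rounded OPGD**
>
> **Require:** $y_1\in\mathcal X$, horizon $T$, step size $\eta$, matrices $A_t$, and a rounding rule $\Phi$.
>
> Set $P_0=Q_0=0$. For $t=1,\dots,T$:
>
> 1. Set $w_t=Q_{t-1}/(4T)$. Call the round *plain* if $P_{t-1}\le Q_{t-1}$, and *rounded* otherwise.
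> 2. Play $x_t=y_t$ in a plain round, and $x_t=\Phi_{w_t}(y_t)$ in a rounded round.
> 3. Query $g_t=\nabla f_t(v_t)$, where $v_t=y_t$ (**Option I**) or $v_t=x_t$ (**Option II**).
> 4. Set $y_{t+1}=\Pi^{A_t}_{\mathcal X}(v_t-\eta A_t^{-1}g_t)$.
> 5. Set $b_t=\max\{0,\ g_t^\top(x_t-y_{t+1})-\frac L2\|y_{t+1}-v_t\|^2\}$.
> 6. Set $(P_t,Q_t)=(P_{t-1}+b_t,Q_{t-1})$ in a plain round, and $(P_t,Q_t)=(P_{t-1},Q_{t-1}+b_t)$ in a rounded round.

On a general domain we use the *minimax rule of order $p$*. It sets $\Phi_0(y)=y$. For $w>0$, it returns the point $x$ from a solution of the convex program

$$\min_{x\in\mathcal X,\ \Lambda\ge0}\Lambda\quad\text{subject to}\quad h_{z,\nu}(x)\le w+\Lambda\|z-y\|^p\ \text{ for all }(z,\nu)\in\mathcal N.\tag{2}$$

Lemma 11 shows that this defines a rounding rule. It makes no queries to the losses.

**Theorem 1.** *Let $\mathcal X$ be closed and convex, and assume the following in every round.*

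1. *The loss $f_t$ is admissible.*
2. *We have $\lambda'I\preceq A_t\preceq\lambda I$, where $\lambda'>0$.*
3. *We have $\lambda/\lambda'<1+2\mu/L$.*

*Set $\eta=\lambda'/L$, and write*

$$\rho=\sqrt{\frac{L\lambda/\lambda'-\mu}{L+\mu}}<1,\qquad K=\frac{G^2}{L}+L\|x_1-x_1^*\|^2.$$

*For $p\in[2,\infty)$, ROPGD with Option I and the minimax rule of order $p$ satisfies*

$$\mathbf{Reg}^d_T\le c_{\rho,p}\big(K+T\omega_p(\delta_p)\big).\tag{3}$$

*With Option I and any rounding rule, it also satisfies*

$$\mathbf{Reg}^d_T\le c_\rho\Big(K+LC^*_{2,T}+\sqrt{S_TC^*_{2,T}}\Big).\tag{4}$$

*The constants depend only on their subscripts.*

Inequality (4) shows that rounding preserves the earlier guarantees when $S_T$ is small. Taking $G=0$ in it gives the following.

**Corollary 2.** *On $\mathbb R^n$, the regret is $O(\|x_1-x_1^*\|^2+C^*_{2,T})$ whenever $\lambda/\lambda'<1+2\mu/L$.*

The corresponding condition in [1] is $\lambda/\lambda'<1+\mu^2/(4L^2)$.

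### 3.3 A Matching Lower Bound on Every Domain

**Theorem 3.** *Let $\mathcal X$ be closed and convex, $p\in[2,\infty)$, $T\ge2$ and $\delta>0$. Consider any randomized learner that is told $x_1^*$ in advance and sees all of $f_t$ after playing $x_t$. There is a fixed sequence of admissible losses with $C^*_{p,T}\le T\delta^p$ on which*

$$\mathbb E\,\mathbf{Reg}^d_T\ge\frac{T\omega_p(\delta)}{160\cdot4^p}-\frac{G^2}{320L}.$$

Thus $T\omega_p(\delta)$ is the minimax regret, up to an additive $O(K)$ and factors that do not depend on the domain or the dimension. In particular, additional queries cannot improve the rate.

## 4 Dynamic Regret Bounds for Polytopes and Smooth Bodies

Program (2) has infinitely many constraints, and we do not claim that it can always be solved efficiently. The rules below are explicit and use neither $G$ nor $p$. In this section $\mathcal X$ is bounded, and $2p/(p+1)$ means $2$ when $p=\infty$.

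### 4.1 Polytopes

Let $\mathcal X=\{x:\xi_i^\top x\le\beta_i,\ i=1,\dots,N\}$, with $\|\xi_i\|=1$. For a set $J$ of indices, let $F_J$ consist of the points of $\mathcal X$ at which all constraints in $J$ are active.

The *face rule* sorts the constraints by increasing slack $\beta_i-\xi_i^\top y$. It takes the longest initial segment $J$ for which $F_J$ is nonempty and within distance $\min\{D,\sqrt{w/L}\}$ of $y$. It returns the Euclidean projection of $y$ onto $F_J$. This needs at most $N$ projections.

**Theorem 4.** *Under the assumptions and step size of Theorem 1, ROPGD with Option I and the face rule satisfies (4). Simultaneously for all $p\in[1,\infty]$, it satisfies*

$$\mathbf{Reg}^d_T=O\big(1+T\delta_p^{2p/(p+1)}\big).$$

*The constant depends only on $\rho$, $L$, $G$ and the inequalities defining $\mathcal X$.*

The cases $p=1,2,\infty$ give

$$\mathbf{Reg}^d_T=O\Big(1+\min\big\{C^*_{1,T},\ T^{1/3}(C^*_{2,T})^{2/3},\ T\delta_\infty^2\big\}\Big).$$

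### 4.2 Smooth Bodies

**Definition 3.** Let $0<\alpha\le1$ and $H>0$. A compact convex set with nonempty interior is *$(\alpha,H)$-smooth* if

$$\xi^\top(z-x)\le H\|z-x\|^{1+\alpha}$$

for all $x,z\in\partial\mathcal X$ and all unit outer normals $\xi$ at $z$.

An $\alpha$-Hölder unit normal field suffices, because $\xi_z^\top(z-x)\le(\xi_z-\xi_x)^\top(z-x)$. The unit Euclidean ball is $(1,\frac12)$-smooth in every dimension. For $1<q<\infty$, the unit $\ell_q$ ball is smooth with $\alpha=\min\{q-1,1\}$. Indeed, its normal field $(\operatorname{sign}(x_i)|x_i|^{q-1})_i$ is $\alpha$-Hölder and bounded away from zero on the boundary.

Put $\theta=(1+\rho)/2$, and define $s_0$ by $2Hs_0^\alpha=1-\theta^2$. The *boundary rule* returns a nearest boundary point to $y$ if

$$\operatorname{dist}(y,\partial\mathcal X)\le\min\big\{s_0,(1-\rho)\sqrt{w/L}\big\},$$

and returns $y$ otherwise. With this rule, the gradient at the action suffices, exactly as in the protocol of OPGD.

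**Theorem 5.** *Let $\mathcal X$ be $(\alpha,H)$-smooth. Under the assumptions and step size of Theorem 1, ROPGD with Option II and the boundary rule satisfies (4). Simultaneously for all $p\in[1,\infty]$, it satisfies*

$$\mathbf{Reg}^d_T=O\big(1+T\delta_p^{2p/(p+1)}+C^*_{1+\alpha,T}\big).$$

*The last term can be omitted when $\alpha=1$. The constant depends only on $\rho,L,G,D,H,\alpha$.*

### 4.3 Comparison of Domains

**Proposition 6.** *Let $G>0$ and $p\in[2,\infty)$.*

1. *If $\mathcal X$ is any closed convex set other than an affine subspace, then for all sufficiently small $\delta$,*
$$\omega_p(\delta)\ge\tfrac L4(2G\delta^p/L)^{2/(p+1)}.$$
2. *If $\mathcal X$ is the unit $\ell_q$ ball, with $1<q<\infty$ and $n\ge2$, then $\omega_p(\delta)\ge\frac{q-1}{2q}G\delta^q$ for $\delta\le1$.*

**Corollary 7.** *Fix $G>0$, $\mu$, $L$, $p\in[2,\infty)$ and a domain below. For sufficiently small $\delta$, the minimax regret under the budget $C^*_{p,T}\le C=T\delta^p$ has the stated order, up to an additive constant.*

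| Domain | General $p$ | $p=2$ |
|---|---|---|
| Polytope or $(1,H)$-smooth body | $T\delta^{2p/(p+1)}$ | $T^{1/3}C^{2/3}$ |
| $\ell_q$ ball, $4/3\le q<\infty$, $n\ge2$ | $T\delta^{\min\{q,\,2p/(p+1)\}}$ | $T^{1/3}C^{2/3}$ |
| $\ell_q$ ball, $1<q<4/3$, $n\ge2$ | $T\delta^q$ | $T^{1-q/2}C^{q/2}$ |

*Proof.* The lower bounds follow from Theorem 3 and Proposition 6. The upper bounds follow from Theorems 4 and 5, using $\delta_{1+\alpha}\le\delta_p$. ∎

As $q\downarrow1$, the rate for $p=2$ approaches $\sqrt{TC}$, so no better exponent holds on all domains. At $q=1$ the ball is a polytope, and the rate returns to $T^{1/3}C^{2/3}$.

These results also give the exact reach of the bound in [1]. For $G>0$ and bounded initial error, regret $O(1+C^*_{2,T})$ is attainable if and only if $\mathcal X$ is affine. Theorem 3 and Proposition 6 give necessity. On an affine set the linear part of $h_{z,\nu}$ vanishes, so $\omega_2(\delta)\le L\delta^2/2$ and Theorem 1 gives sufficiency.

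## 5 Discussion of the Query Point

Option I queries one gradient at an auxiliary point, as does the optimistic Newton method of [1]. For deterministic learners, this freedom is necessary in Theorems 1 and 4.

**Theorem 8.** *Let $\mathcal X=[0,1]^2$, $L\ge9\mu$ and $4/T\le\delta\le1$. For every deterministic learner that observes only $\nabla f_t(x_t)$, there is an admissible sequence with $\delta_\infty\le\delta$ and*

$$\mathbf{Reg}^d_T\ge\min\{G,L\}\,T\delta/40.$$

On the same class of sequences, Theorem 4 gives $O(1+T\delta^2)$. The obstruction is that gradients observed near a corner need not reveal which edge the minimizer is following.

## 6 Concluding Remarks

We determined the minimax dynamic regret of strongly convex and smooth losses on every closed convex set, for each path-length of finite order $p\ge2$. One gradient per round attains it. On polytopes and Euclidean balls, rounding toward the boundary improves the earlier bounds by a polynomial factor.

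The algorithm uses the horizon $T$, and we have not optimized the dependence on $L/\mu$. We do not know whether a randomized learner can attain Theorem 4 while observing gradients only at its actions.

## 7 Appendix

Write

$$z_t=x_t^*,\qquad \nu_t=-\nabla f_t(z_t),\qquad R_t=f_t(x_t)-f_t(z_t),\qquad \Delta=\|x_1-z_1\|.$$

The first round is plain, so $x_1=y_1$. Let $d_1=0$ and $d_t=\|z_t-z_{t-1}\|$ for $t\ge2$. Recall that $\theta=(1+\rho)/2$, so $\rho\le\theta^2\le\theta<1$. Define

$$a_t=\frac3{1-\theta}\sum_{j\le t}\theta^{t-j}d_j,\qquad \epsilon_t=\theta^{t-1}\Delta+a_t,\qquad u_t=2a_t+\frac{c_0\Delta}{T},$$

where $c_0=\sup_{t\ge1}t^2\theta^{t-1}$. Put $M=K+LC^*_{2,T}$. The symbol $\lesssim$ hides factors depending only on $\rho$.

Let $|u|_p=(T^{-1}\sum_tu_t^p)^{1/p}$ and $|u|_\infty=\max_tu_t$. Young's convolution inequality gives a constant $c\ge1$, depending only on $\rho$, such that

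$$|u|_p\le c(\delta_p+\Delta/T)\quad(1\le p\le\infty),\qquad L\sum_t\epsilon_t^2\lesssim M.\tag{5}$$

Theorem 1 rests on three lemmas.

**Lemma 9.** *Under either option,*

$$\|y_{t+1}-z_t\|\le\rho\|v_t-z_t\|,\qquad b_t\le R_t\le b_t+\tfrac L2\|x_t-v_t\|^2+L\|v_t-z_t\|^2.$$

*Proof.* Drop the index $t$, and write $y^+=y_{t+1}$ and $B=A_t/\eta$. Then $LI\preceq B\preceq(L\lambda/\lambda')I$. The point $y^+$ minimizes $g^\top x+\frac12\|x-v\|_B^2$ over $\mathcal X$. Strong convexity of this objective gives

$$g^\top(y^+-z)+\tfrac L2\|y^+-v\|^2+\tfrac L2\|y^+-z\|^2\le\tfrac{L\lambda}{2\lambda'}\|v-z\|^2.$$

For $x\in\mathcal X$, Definition 1 gives

$$f(x)-f(z)\le g^\top(x-z)+\tfrac L2\|x-v\|^2-\tfrac\mu2\|v-z\|^2.$$

Let $b(x)=g^\top(x-y^+)-\frac L2\|y^+-v\|^2$. Adding the two inequalities yields

$$f(x)-f(z)+\tfrac L2\|y^+-z\|^2\le b(x)+\tfrac L2\|x-v\|^2+\tfrac{(L+\mu)\rho^2}{2}\|v-z\|^2.$$

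At $x=y^+$, the first two terms on the right cancel, and $f(y^+)-f(z)\ge\frac\mu2\|y^+-z\|^2$. This proves the contraction. At $x=x_t$, we obtain the upper bound on $R_t$.

Finally, convexity and smoothness at $v$ give $b(x_t)\le f(x_t)-f(y^+)\le R_t$. Since $R_t\ge0$, we have $b_t\le R_t$. ∎

**Lemma 10.** *Suppose that in every round*

$$\max\{\|x_t-z_t\|,\|v_t-z_t\|\}\le\epsilon_t+\sqrt{2w_t/L}.\tag{A}$$

*Then $\mathbf{Reg}^d_T\lesssim M+P_T$. Suppose also that $w>0$, that $\psi\ge0$ is nondecreasing, and that*

$$R_t\le w_t+\psi(\epsilon_t)\quad\text{in every rounded round with }w_t\ge w.\tag{B}$$

*Then*

$$\mathbf{Reg}^d_T\lesssim M+Tw+\sum_t\psi(u_t).$$

*Proof.* By (1) and (A),

$$b_t\le R_t\le G\epsilon_t+G\sqrt{2w_t/L}+L\epsilon_t^2+2w_t.\tag{6}$$

In particular, $b_t\lesssim M+w_t$ by (5). We also have $\sum_tw_t\le Q_T/4$. Summing the upper bound of Lemma 9 and using (A) therefore gives

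$$\mathbf{Reg}^d_T\lesssim M+P_T+Q_T.$$

At the last plain round $\tau$ we have $P_{\tau-1}\le Q_{\tau-1}$. Hence $P_T\le Q_T+b_\tau\lesssim Q_T+M$. At the last rounded round $\tau$, if there is one, we have $w_\tau\le Q_{\tau-1}<P_T$. Hence $Q_T\lesssim P_T+M$. It follows that

$$\mathbf{Reg}^d_T\lesssim M+\min\{P_T,Q_T\}.$$

This proves the first claim. To bound $Q_T$, split the rounded rounds into three groups.

*Rounds with $w_t<w$.* If $\tau$ is the last of these, their total contribution is at most $4Tw+b_\tau\lesssim Tw+M$.

*Other rounds with $t\le\sqrt T$ and $a_t\le\theta^{t-1}\Delta$.* Here (6) gives

$$b_t\le2w_t+2G\theta^{t-1}\Delta+L\epsilon_t^2+G\sqrt{Q_T/(2LT)}.$$

The two middle terms sum to $\lesssim M$. There are at most $\sqrt T$ such rounds, so the last term sums to at most

$$G\sqrt{Q_T/(2L)}\le Q_T/4+G^2/(2L).$$

*Remaining rounds.* Either $a_t>\theta^{t-1}\Delta$, or $t>\sqrt T$ and thus $\theta^{t-1}\le c_0/T$. In both cases $\epsilon_t\le u_t$. By (B), $b_t\le w_t+\psi(u_t)$.

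The terms $2w_t$ and $w_t$ from the last two groups total at most $Q_T/2$. Adding the three groups and rearranging gives $Q_T/4\lesssim M+Tw+\sum_t\psi(u_t)$. ∎

**Lemma 11.** *The modulus is nondecreasing and has the following properties.*

1. *For $k\ge1$, $\omega_p(k\delta)\le k^p\omega_p(\delta)$.*
2. *We have $\frac L8\min\{\delta,D\}^2\le\omega_p(\delta)\le G\delta+\frac L2\delta^2$.*
3. *Program (2) has a solution for every $w>0$ and defines a rounding rule. If $\delta>0$ and $w\ge\omega_p(\delta)$, its optimal value is at most $\omega_p(\delta)/\delta^p$.*

*Proof.* Monotonicity is immediate from the definition.

For part 1, let $(y,\pi)$ be feasible for $\omega_p(k\delta)$. Mix $\pi$, with weight $k^{-p}$, with the point mass at $(y,0)$. The mixture is feasible for $\omega_p(\delta)$. Its value is at least $k^{-p}\operatorname{val}(\pi)$, since $h_{y,0}\ge0$.

For part 2, the choice $x=y$ gives the upper bound. For the lower bound, take $y,z\in\mathcal X$ at any distance $d<\min\{\delta,D\}$. The uniform distribution on $(y,0)$ and $(z,0)$ is feasible and has value $Ld^2/8$.

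For part 3, fix $y$, and put $W=\omega_p(\delta)$ and $\Lambda=W/\delta^p$. By monotonicity and part 1, every finitely supported $\pi$ satisfies

$$\operatorname{val}(\pi)\le W\max\{1,\delta^{-p}\mathbb E_\pi\|z-y\|^p\}\le W+\Lambda\mathbb E_\pi\|z-y\|^p.$$

Sion's theorem [14] allows the infimum and supremum of a continuous convex–concave function on two convex sets to be exchanged when one set is compact. Apply it to $\mathcal X$ and the simplex of distributions on a nonempty finite set $F\subset\mathcal N$. It gives

$$\min_{x\in\mathcal X}\max_{(z,\nu)\in F}\big[h_{z,\nu}(x)-\Lambda\|z-y\|^p\big]\le W,$$

where the minimum is attained by coercivity. Thus the compact sets

$$\{x\in\mathcal X:h_{z,\nu}(x)\le W+\Lambda\|z-y\|^p\},\qquad(z,\nu)\in\mathcal N,$$

have the finite intersection property, and hence a common point $x$. The pair $(x,\Lambda)$ is feasible for (2) whenever $w\ge W$.

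By part 2, $W\to0$ as $\delta\to0$, so (2) is feasible for every $w>0$. Its constraint for $(y,0)$ reads $\frac L2\|x-y\|^2\le w$, which is the rounding condition. The feasible set is closed and bounded in $x$, so the minimum in (2) is attained. ∎

**Proof of Theorem 1.** Under Option I, Lemma 9 gives $\|y_{t+1}-z_{t+1}\|\le\rho\|y_t-z_t\|+d_{t+1}$. Therefore

$$\|y_t-z_t\|\le\epsilon_t,\tag{7}$$

and (A) holds for every rounding rule.

In plain rounds, $b_t\le\|\nu_t\|\epsilon_t+L\epsilon_t^2$. We have $\sum_t\|\nu_t\|\theta^{t-1}\Delta\lesssim G\Delta\le K$ and $\sum_ta_t^2\lesssim C^*_{2,T}$. The Cauchy–Schwarz inequality now gives

$$P_T\le\sum_t\big(\|\nu_t\|\epsilon_t+L\epsilon_t^2\big)\lesssim M+\sqrt{S_TC^*_{2,T}}.\tag{8}$$

The first part of Lemma 10 proves (4).

For (3), take any $\delta>0$ with $\delta\ge|u|_p$. By (1), (7) and Lemma 11, the minimax rule satisfies (B) with

$$w=\omega_p(\delta),\qquad\psi(u)=w(u/\delta)^p.$$

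Since $\sum_t\psi(u_t)\le Tw$, Lemma 10 gives $\mathbf{Reg}^d_T\lesssim M+T\omega_p(\delta)$.

Choose $\delta=c(\delta_p+\Delta/T)$, or let $\delta\downarrow0$ if this number is zero. By Lemma 11,

$$T\omega_p(\delta)\le(2c)^p\big(T\omega_p(\delta_p)+T\omega_p(\Delta/T)\big)\le(2c)^p\big(T\omega_p(\delta_p)+2K\big).$$

Finally, $\delta_2\le\delta_p\le D$ implies $LC^*_{2,T}\le LT\delta_p^2\le8T\omega_p(\delta_p)$. This bounds $M$ and proves (3). ∎

**Proof of Theorem 3.** The modulus is constant for $\delta\ge D$, so we may assume $\delta\le D$. Put $\sigma=\delta/4$. We first remove rare large jumps from the distributions in Definition 2, and then sample from what remains.

Call a pair $(y,\pi)$ *truncated* if $\mathbb E_\pi\|z-y\|^p\le\sigma^p$ and every atom satisfies $\|z-y\|^p\le T\sigma^p$. Let $V$ be the supremum of $\operatorname{val}(\pi)$ over truncated pairs. The two-point distribution in Lemma 11 shows that $V\ge L\sigma^2/8$.

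Take any pair feasible for $\omega_p(\sigma)$. Its atoms with $\|z-y\|^p>T\sigma^p$ have total mass at most $1/T$. Replacing them by $(y,0)$ produces a truncated pair. For each replaced atom and each $x\in\mathcal X$,

$$h_{z,\nu}(x)\le\frac{G^2}{2L}+L\|x-z\|^2\le\frac{G^2}{2L}+4h_{y,0}(x)+2L\|z-y\|^2.$$

Since $p\ge2$, we have $\mathbb E_\pi\|z-y\|^2\le\sigma^2$. Taking expectations and minimizing over $x$ gives

$$\omega_p(\sigma)\le4V+\frac{G^2}{2LT}+2L\sigma^2\le20V+\frac{G^2}{2LT}.\tag{9}$$

Fix a truncated pair with $\operatorname{val}(\pi)\ge V/2$, and set $f_1=h_{y,0}$. Call a round $t\ge2$ *active* if

$$\sum_{j<t}\|z_j-y\|^p\le2T\sigma^p.$$

In an active round, draw $(z_t,\nu_t)$ from $\pi$ independently of the past, and set $f_t=h_{z_t,\nu_t}$. In any other round, set $f_t=h_{y,0}$.

Every realization satisfies $\sum_t\|z_t-y\|^p\le3T\sigma^p$. Hence $C^*_{p,T}\le3\cdot2^pT\sigma^p\le T\delta^p$.

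By Markov's inequality, each round $t\ge2$ is active with probability at least $1/2$. Conditionally on the past and on $x_t$, an active round has expected regret at least $V/2$. All other rounds have nonnegative regret. The expected total is therefore at least $(T-1)V/4\ge TV/8$.

Some fixed realization of the losses attains this bound in expectation over the learner's randomness. Combining it with (9) and $\omega_p(\sigma)\ge4^{-p}\omega_p(\delta)$ completes the proof. ∎

The next lemma is the common last step for Theorems 4 and 5.

**Lemma 12.** *Let $D<\infty$ and assume (A). Suppose that there are constants $r_0,c_1>0$, $c_2\ge0$ and $\alpha\in(0,1]$ such that, for every $r\in(0,r_0]$, condition (B) holds with some $w\le c_1r^2$ and*

$$\psi(u)=c_1\big(u\mathbf 1\{u>r\}+u^2\big)+c_2u^{1+\alpha}.$$

*Then, uniformly in $p\in[1,\infty]$,*

$$\mathbf{Reg}^d_T=O\big(1+T\delta_p^{2p/(p+1)}+c_2C^*_{1+\alpha,T}\big).$$

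*Proof.* Let $\bar u=c(\delta_p+D/T)\ge|u|_p$ and $r=\bar u^{p/(p+1)}$, with $r=\bar u$ for $p=\infty$. Since $2p/(p+1)\in[1,2]$,

$$Tr^2=O\big(1+T\delta_p^{2p/(p+1)}\big).$$

If $r>r_0$, the trivial bound $R_t\le GD+LD^2/2$ suffices. Assume that $r\le r_0$. For finite $p$,

$$\sum_tu_t\mathbf 1\{u_t>r\}\le T\bar u^p/r^{p-1}=Tr^2.$$

For $p=\infty$, this sum is zero.

By (5), $u_t\le2cD$, so $u_t^2\le r^2+2cDu_t\mathbf 1\{u_t>r\}$. Hence $\sum_tu_t^2=O(Tr^2)$. As $d_t\le u_t$, we also have $M=O(1+Tr^2)$. Finally, (5) gives $\sum_tu_t^{1+\alpha}=O(1+C^*_{1+\alpha,T})$. The claim follows from Lemma 10. ∎

**Proof of Theorem 4.** We first show that there is $H\ge1$ with the following property. For every $y\in\mathcal X$ and $0\le s\le D$, the set

$$J_0=\{i:\beta_i-\xi_i^\top y\le s/H\}$$

satisfies $F_{J_0}\ne\emptyset$ and $\operatorname{dist}(y,F_{J_0})\le s$.

If $F_J$ is empty, compactness gives $\min_{y\in\mathcal X}\max_{i\in J}(\beta_i-\xi_i^\top y)>0$. Choose $H$ so that $D/H$ is smaller than all of these finitely many numbers. Then $F_{J_0}$ is nonempty.

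Hoffman's theorem [15] states that the distance to the solution set of a feasible linear system is at most a constant, depending only on the system, times the largest violation. For $y\in\mathcal X$ and the system defining $F_J$, that violation is $\max_{i\in J}(\beta_i-\xi_i^\top y)$. Enlarging $H$ to exceed these finitely many constants proves the property.

The set $J_0$ is an initial segment of the sorted constraints. The segment chosen by the face rule with radius $s$ therefore contains it.

Consider a rounded round, and put $s_t=\min\{D,\sqrt{w_t/L}\}$. By (7), $\|x_t-z_t\|\le\epsilon_t+s_t$. The quadratic term in (1) is thus at most $L\epsilon_t^2+w_t$. For the linear term there are two cases.

- If $\epsilon_t\le s_t/H$, every constraint active at $z_t$ has slack at most $s_t/H$ at $y_t$, and so is active at $x_t$. The vector $\nu_t$ is a nonnegative combination of the normals of these constraints. Hence $\nu_t^\top(z_t-x_t)=0$.
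- If $\epsilon_t>s_t/H$, then $\nu_t^\top(z_t-x_t)\le G(1+H)\epsilon_t$.

For $0<r\le D/H$, condition (B) therefore holds with

$$w=LH^2r^2,\qquad\psi(u)=G(1+H)u\mathbf 1\{u>r\}+Lu^2.$$

Condition (A) and inequality (4) were proved for every rule under Option I. Lemma 12 with $c_2=0$ finishes the proof. ∎

**Proof of Theorem 5.** Under Option II, rounding errors enter later iterates. The main step is to show that they are harmless whenever the current minimizer lies on the boundary.

Let $s_t=\min\{s_0,(1-\rho)\sqrt{w_t/L}\}$ for $t\ge1$. This sequence is nondecreasing. Lemma 9 gives

$$\|x_{t+1}-z_{t+1}\|\le\rho\|x_t-z_t\|+d_{t+1}+s_{t+1}.$$

Consequently,

$$\|x_t-z_t\|\le\epsilon_t+\frac{s_t}{1-\rho}\le\epsilon_t+\sqrt{w_t/L},\tag{10}$$

which proves (A).

Next we show that

$$\|\Phi_w(y)-z\|\le\|y-z\|/\theta\qquad\text{for every }z\in\partial\mathcal X.\tag{11}$$

We may assume that $x=\Phi_w(y)\ne y$. Put $\sigma=\|x-y\|\le s_0$ and $m=\|x-z\|$. The ball of radius $\sigma$ around $y$ lies in $\mathcal X$ and touches the boundary at $x$. Hence $\xi=(x-y)/\sigma$ is a unit outer normal at $x$. Using Definition 3 and $\sigma^{1-\alpha}m^{1+\alpha}\le\sigma^2+m^2$, we obtain

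$$\|y-z\|^2=m^2+\sigma^2-2\sigma\xi^\top(x-z)\ge(1-2H\sigma^\alpha)(m^2+\sigma^2)\ge\theta^2m^2.$$

This proves (11).

Fix $t$ with $z_t\in\partial\mathcal X$. For $k\le t$, let $m_k=\max\{\|x_k-z_t\|,\|y_k-z_t\|\}$. By (11) and Lemma 9,

$$m_{k+1}\le\frac{\rho m_k+(1+\rho)\|z_k-z_t\|}{\theta}\le\theta m_k+2\|z_k-z_t\|.$$

Since $m_1\le\Delta+\|z_1-z_t\|$, unrolling gives

$$\max\{\|x_t-z_t\|,\|y_t-z_t\|\}\le\theta^{t-1}\Delta+3\sum_{k<t}\theta^{t-1-k}\sum_{j=k+1}^td_j\le\epsilon_t.\tag{12}$$

If $z_t$ is interior, then $\nu_t=0$, and (10) gives $R_t\le w_t+L\epsilon_t^2$. Together with (12), this shows that every round satisfies

$$R_t\le w_t+\|\nu_t\|\epsilon_t+L\epsilon_t^2.\tag{13}$$

Sum (13), and use $P_T+Q_T\le\sum_tR_t$ and $\sum_tw_t\le Q_T/4$. This gives (8), and hence (4).

Now fix $0<r\le s_0$ and $w=Lr^2/(1-\rho)^2$. In a rounded round with $w_t\ge w$, we have $s_t\ge r$. If $z_t\in\partial\mathcal X$ and $\epsilon_t\le r$, then (12) shows that $y_t$ is within $s_t$ of the boundary. Thus $x_t\in\partial\mathcal X$, and Definition 3 gives

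$$R_t\le GH\epsilon_t^{1+\alpha}+L\epsilon_t^2.$$

In all other cases we use (13). Condition (B) follows with

$$\psi(u)=Gu\mathbf 1\{u>r\}+Lu^2+GHu^{1+\alpha}.$$

Apply Lemma 12. When $\alpha=1$, the last term merges with the quadratic term, so we can take $c_2=0$. ∎

**Proof of Proposition 6.** For part 1, a closed convex set that is not affine has a nonempty relative boundary. Take a relative interior point $\bar y$ and a nearest relative boundary point $z$. The ball around $\bar y$ through $z$, taken in the affine hull, lies in $\mathcal X$. Hence $\xi=(z-\bar y)/\|z-\bar y\|$ is an outer normal at $z$. Set

$$r=(2G\delta^p/L)^{1/(p+1)},\qquad y=z-r\xi,\qquad\gamma=\frac{Lr}{2G}.$$

For small $\delta$, we have $y\in\mathcal X$ and $\gamma\le1/2$. Give mass $\gamma$ to $(z,G\xi)$ and the remaining mass to $(y,0)$. The $p$th moment about $y$ is $\gamma r^p=\delta^p$. For any $x\in\mathcal X$, with $m=\|x-y\|$, the expected loss is at least

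$$\gamma G(r-m)+\tfrac L4m^2=\tfrac L4r^2+\tfrac L4(r-m)^2\ge\tfrac L4r^2.$$

For part 2, put $\zeta=(1-\delta^q)^{1/q}$. Take the uniform distribution on the two pairs

$$z^\pm=(\pm\delta,\zeta,0,\dots,0),\qquad\nu^\pm=\tfrac G2(\pm\delta^{q-1},\zeta^{q-1},0,\dots,0).$$

Both pairs belong to $\mathcal N$, and both points lie at distance $\delta$ from their midpoint. Every $x$ in the ball has second coordinate at most one. Therefore

$$\mathbb E\,\nu^\top(z-x)\ge\tfrac G2\big(1-(1-\delta^q)^{(q-1)/q}\big)\ge\frac{q-1}{2q}G\delta^q.\qquad∎$$

**Proof of Theorem 8.** Let $e_1,e_2$ be the coordinate vectors, and put $m=\lfloor1/\delta\rfloor$, so that $1/2\le m\delta\le1$. We build the losses in episodes by simulating the learner. In round $k$ of an episode, put $s=k\delta$. We keep two candidates for the minimizer, $se_1$ and $se_2$. Let $x$ be the learner's action.

If $k<m$ and $\|x\|_\infty\le s/10$, return the gradient

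$$g=\tfrac{L+\mu}2\big(x-\tfrac s2(e_1+e_2)\big)$$

and continue the episode. We check that this answer is consistent with both candidates. For $i\in\{1,2\}$, let $v=x-se_i$ and $u=g-\frac{L+\mu}2v$. Since $\|v\|\ge0.9s$ and $L\ge9\mu$,

$$\|u\|=\frac{(L+\mu)s}{2\sqrt2}\le\frac{L-\mu}2\|v\|.$$

Let $U$ be a symmetric orthogonal matrix taking $v/\|v\|$ to $u/\|u\|$, and set

$$B_i=\frac{L+\mu}2I+\frac{\|u\|}{\|v\|}U.$$

Then $\mu I\preceq B_i\preceq LI$ and $B_iv=g$. The loss $\frac12\|\cdot-se_i\|_{B_i}^2$ is thus admissible and has gradient $g$ at $x$.

Otherwise, we commit to an index $i$ as follows.

- If some coordinate $j$ of $x$ exceeds $s/10$, let $i$ be the other index, and use the loss $h_{se_i,-Ge_j}$. The regret in this round is at least $Gs/10$.
- If no coordinate does, then $k=m$. Take $i=1$ and the loss $h_{se_1,0}$. The regret is at least $\frac L2(0.9s)^2\ge Ls/10$.

Fix the earlier losses of the episode to be those with index $i$. This changes none of the feedback, and hence none of the deterministic learner's actions. During the next $k$ rounds, return the minimizer to the origin in steps of length $\delta$, using losses $h_{z,0}$. Then begin a new episode. If the horizon ends before an index is chosen, take $i=1$.

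Every step of the minimizer has length at most $\delta$. A completed episode lasts $2k\le2/\delta\le T/2$ rounds and has regret at least $\min\{G,L\}k\delta/10$. Completed episodes cover at least $T/2$ rounds, so the total regret is at least $\min\{G,L\}T\delta/40$. ∎
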